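# On the optimality of the smooth maximum and Poisson kernel tests against mixtures with many modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth maximum test of uniformity on $\mathbb S^q$ moves from the Rayleigh test to the maximum test as its tuning parameter grows. We find alternatives against which its intermediate members are optimal. They are von Mises–Fisher mixtures with $M$ independent uniform modes, taken at the detection threshold, where $M$ is at least of the order of the sample size $n$ and $q+M/n\to\infty$. For $M\le n^{3/2-\varepsilon}$, and with an explicit tuning parameter that depends on the alternative, the test has efficiency at least $0.9997$ relative to the best of all tests, whatever the growth of $q$. It is asymptotically most powerful if $q/\log(2+M/n)$ tends to zero or infinity. The Rayleigh, Bingham, and maximum tests are blind to these alternatives when $q$ and $M/n$ diverge. If $q/\log n\to\infty$, the exponent $3/2$ is sharp, and the maximum test attains the detection boundary for $M=n^\gamma$, $3/2<\gamma<2$. The Poisson kernel test is asymptotically most powerful against the analogous mixtures of Poisson kernels if $q=o(\log n)$ and $2^qM=o(n^2)$.

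**Keywords:** Directional statistics; High dimension; Local asymptotic normality; Sobolev tests.

## 1 Introduction

A basic question about a sample $\mathbf X_1,\ldots,\mathbf X_n$ on the unit hypersphere $\mathbb S^q\subset\mathbb R^{q+1}$, $q\ge1$, is whether it is compatible with
$$\mathcal H_0:\ \mathbf X_1,\ldots,\mathbf X_n\text{ are iid and uniform on }\mathbb S^q .$$
Many tests of $\mathcal H_0$ belong to the Sobolev class (Beran, 1968; Giné, 1975), whose statistics add up a kernel over the pairwise inner products. Fernández-de-Marcos and García-Portugués (2023), hereafter FG, introduced two families in this class. The *smooth maximum* test has a parameter $\kappa>0$. It becomes the Rayleigh test as $\kappa\to0$, and the test of Cai et al. (2013) based on $\max_{i<j}\mathbf X_i'\mathbf X_j$ as $\kappa\to\infty$. The *Poisson kernel* test extends a circular test of Pycke (2010). In the simulations of FG, both perform best against multimodal mixtures. This raises the question of whether they are *optimal* against such mixtures, and of which mixture a given $\kappa$ is tuned to.

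The available theory does not answer this question. Beran (1968) showed that Sobolev tests are locally most powerful among invariant tests, a property that concerns infinitesimal departures at a fixed $n$. In high dimensions, the Rayleigh test is optimal among invariant tests against a single von Mises–Fisher (vMF) mode (Cutting et al., 2017). Other Sobolev tests cannot improve on it there (Ebner et al., 2025), and the extreme-value test is suboptimal (Pham, 2026). Jiang and Pham (2025) obtain minimax rates in vMF, Watson, and low-dimensional models, and Ameen and Hajek (2026) study one planted cluster on the circle. Outside directional statistics, Davies (1977) expands locally optimal tests of the Poisson hypothesis for point processes. Jiao et al. (2025) find detection thresholds for hidden pairs through the second moment of the likelihood ratio. Wee and Mao (2025) prove asymptotic normality of the log-likelihood ratio for matchings planted in a random graph, using a cluster expansion that needs a small enough matching density.

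We answer the question for mixtures with $M$ randomly placed modes, where $M$ is at least of order $n$ and $q+M/n\to\infty$. Such samples contain many small groups of near duplicates. For vMF components at the detection threshold and $M\le n^{3/2-\varepsilon}$, we show that the likelihood ratio is asymptotically a function of a single Sobolev statistic. This holds for any growth of $q$, although the groups may have unbounded size and the second moment of the likelihood ratio may diverge. A suitably tuned smooth maximum test is then at least $99.97\%$ efficient. It is fully efficient if $q/\log(2+M/n)$ tends to zero or infinity. For $q\gg\log n$ and $M\gg n$, its parameter is
$$\kappa^*\sim\sqrt{2q\log(M/n)},$$
so it measures the number of modes. In this range both limits of the family are blind, and only intermediate values of $\kappa$ work. We also obtain an optimality result for the Poisson kernel test when $q=o(\log n)$ and $2^qM=o(n^2)$.

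The proof treats the likelihood ratio as a polynomial in the probability that a mode is switched on. Observations that share their mode with no other observation provide bounds on all its derivatives, and analytic continuation does the rest. Continuing a partition function from its first Taylor coefficients is a familiar device (Barvinok, 2016). Here the derivative bounds take the place of a zero-free region.

Section 2 defines the statistics and the alternatives. Section 3 gives the power envelope and the optimality results. Section 4 compares the tests with their limit cases. Proofs are collected in Appendix A.

## 2 Test statistics and alternatives

### 2.1 Common framework

Let $\nu_q$ be the uniform probability measure on $\mathbb S^q$, and set $d:=q+1$ and $U:=\mathbf X_1'\mathbf X_2$. Unless indicated otherwise, expectations and norms $\|\cdot\|_p$ are taken under $\mathcal H_0$. A kernel $\psi$ on $[-1,1]$ is identified with the variable $\psi(U)$, and $\tilde\psi:=\psi-\mathbb E\psi$. Under $\mathcal H_0$, inner products indexed by the edges of a forest are independent.

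The test with kernel $\psi$ rejects for large values of
$$T_n(\psi):=\frac2n\sum_{i<j}\tilde\psi(\mathbf X_i'\mathbf X_j).$$
The smooth maximum statistic $T_{n,1}(\kappa)$ and the Poisson kernel statistic $T_{n,2}(\rho)$ correspond to
$$\psi_1(t;\kappa):=e^{\kappa(t-1)},\qquad \psi_2(t;\rho):=\frac{1-\rho^2}{(1-2\rho t+\rho^2)^{d/2}},\quad 0<\rho<1 .$$
Tests use exact critical values at a fixed level $\alpha\in(0,1)$, and $z_\alpha:=\Phi^{-1}(1-\alpha)$. Limits are taken as $n\to\infty$, and the dimension, the kernels, and the alternative may all depend on $n$. The letters $c$ and $C$ denote positive constants.

### 2.2 Mixtures with many modes

**Definition 1** (Mixture alternative). Let $f\ge0$ be a bounded function on $[-1,1]$ with $\mathbb Ef=1$, called the *profile*. Under $\mathcal H_1$, modes $\boldsymbol\mu_1,\ldots,\boldsymbol\mu_M$ are drawn independently from $\nu_q$. Given the modes, the sample is iid with $\nu_q$-density $\mathbf x\mapsto M^{-1}\sum_{m=1}^Mf(\mathbf x'\boldsymbol\mu_m)$.

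Power is averaged over the modes, and $L_n$ denotes the resulting likelihood ratio of $\mathcal H_1$ to $\mathcal H_0$. The profiles below are those of the two mixtures simulated by FG, who placed $2(q+1)$ modes on the coordinate axes.

The likelihood ratio for the observations in a set $B$ sharing one mode is
$$\ell_B:=\int\prod_{i\in B}f(\mathbf X_i'\boldsymbol\mu)\,\mathrm d\nu_q(\boldsymbol\mu).$$
Write $\ell_{\{1,2\}}=\ell(U)$ and $h:=\ell-1$. As in Beran (1968), $\ell$ is the self-convolution of $f$. Under $\mathcal H_1$, the density of $U$ with respect to its null law is $1+h/M$. Hence the score of Gregory (1977), which FG maximize to approximate oracle parameters, is
$$\frac{\mathbb E_{\mathcal H_1}[T_n(\psi)]}{\sqrt{\mathbb V\mathrm{ar}_{\mathcal H_0}[T_n(\psi)]}}=\sigma_n\,e_n(\psi),\qquad \sigma_n:=\binom n2^{1/2}\frac{\|h\|_2}{M},\qquad e_n(\psi):=\mathrm{Corr}(\psi,\ell).$$
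The detection threshold is described by the assumption

**(A)** $\liminf M/n>0$, $\ q+M/n\to\infty$, and $\sigma_n\to\sigma\in(0,\infty)$.

Let $b:=\log\mathbb E\ell^2$. Under (A), $b$ is bounded away from zero and
$$b=\log\Big(1+\sigma_n^2M^2\Big/\binom n2\Big)=2\log(M/n)+O(1). \tag{1}$$

## 3 Theoretical properties

### 3.1 Power envelope

**Definition 2** (Regular kernel). A sequence of centered kernels $\psi$, rescaled so that $\|\psi\|_2=1$, is *regular* if:

- (R1) $\mathbb E[\psi^2\,1\{|\psi|>\eta n\}]\to0$ for every $\eta>0$;
- (R2) the integral operator on $L^2(\nu_q)$ with kernel $\psi(\mathbf x'\mathbf y)$ has norm tending to zero.

This operator has Hilbert–Schmidt norm one, and its nonzero eigenvalues have multiplicity at least $d$. Thus (R2) holds whenever $q\to\infty$. Regularity is preserved by centered perturbations of relative $L^2$ size $o(1)$.

Groups of three or more observations are controlled by a moment condition.

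**(M)** There are constants $p>1$, $\theta\in(0,1)$, $C$, and a sequence $\epsilon_n=o(\log n)$ such that, for all $k\ge3$ and with $\Delta_k:=Ck^2+k\epsilon_n$,
$$\log\mathbb E\ell^k\le\binom k2b+\Delta_k,\qquad \log\mathbb E\ell_{\{1,\ldots,k\}}^{\,p}\le(p-1)\,\theta\binom k2b+\Delta_k .$$

**Theorem 1** (Local asymptotic normality). *Assume (A), (M), $M\le n^2$, and that $h$ is regular. Then, under $\mathcal H_0$,*
$$\log L_n=V_n-\frac{\sigma^2}2+o_{\mathbb P}(1),\qquad V_n:=\frac1M\sum_{i<j}h(\mathbf X_i'\mathbf X_j)\rightsquigarrow\mathcal N(0,\sigma^2).$$

**Corollary 1** (Asymptotic powers). *Under the assumptions of Theorem 1:*

(i) *No test of asymptotic level $\alpha$ has limiting power above $\Phi(\sigma-z_\alpha)$.*

(ii) *If $\tilde\psi$ is regular and $e_n(\psi)\to e$, the power of the test based on $T_n(\psi)$ tends to $\Phi(e\sigma-z_\alpha)$. Its conditional power given the modes has the same limit in probability.*

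(iii) *If $e_n(\psi)\to1$, this test is asymptotically most powerful, that is, it attains the bound in (i).*

We call $e$ the *efficiency* of the test.

### 3.2 Smooth maximum

Let $Z(s):=\mathbb Ee^{sU}$ and $A:=Z'/Z=\mathcal I_{(q+1)/2}/\mathcal I_{(q-1)/2}$, a ratio of modified Bessel functions. The vMF profile with concentration $\tau>0$ is $f(t)=e^{\tau t}/Z(\tau)$, and it gives
$$\ell(t)=Z\big(\tau\sqrt{2+2t}\big)\big/Z(\tau)^2 .$$
This function is log-concave, so its logarithm lies below each of its tangents. Exponentiating a tangent produces a smooth maximum kernel. The right tangent has slope $\kappa^*$, the unique positive root of
$$\kappa=\frac{\tau\,A\big(\tau\sqrt{2+2A(2\kappa)}\big)}{\sqrt{2+2A(2\kappa)}}. \tag{2}$$

**Theorem 2** (Optimality of the smooth maximum test). *Let $f$ be the vMF profile and assume (A). Suppose that $M\le n^{3/2-\varepsilon}$ for some $\varepsilon>0$, or that $q$ is fixed and $M=o(n^2)$. Then $h$ is regular, the conclusions of Theorem 1 and Corollary 1 hold, and the test based on $T_{n,1}(\kappa^*)$ has the following properties.*

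(i) *If $q/b\to\infty$, it is asymptotically most powerful. In this case $\tau^4\sim q^3b$ and $\kappa^*\sim\sqrt{qb}$.*

(ii) *If $q/b\to0$, in particular if $q$ is fixed, it is asymptotically most powerful. In this case $\kappa^*\sim\tau/2$.*

(iii) *With no condition on $q/b$, the lower limit of its power is at least $\Phi(0.9997\,\sigma-z_\alpha)$.*

**Remark 1.** In cases (i) and (ii), Corollary 1(iii) applies to any $\kappa$ whose score is at least that of $\kappa^*$. The approximate oracle of FG, computed over any set containing $\kappa^*$, is therefore asymptotically an exact oracle.

**Remark 2.** The plain second moment method cannot prove Theorem 2. Indeed, $L_n\ge M^{-n}\ell_{\{1,\ldots,n\}}$, so $\mathbb EL_n^2\ge M^{-2n}\ell(1/2)^n\,\mathbb P[U\ge1/2]$. For $q=n$, Lemma 3 gives $\log\ell(1/2)\ge c\sqrt n$, and this bound diverges.

### 3.3 Poisson kernel

Poisson kernels form a convolution semigroup, so no tangent is needed when the components are Poisson kernels.

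**Theorem 3** (Optimality of the Poisson kernel test).

(i) *Let $f=\psi_2(\cdot\,;\sqrt\rho)$. Assume (A), $q=o(\log n)$, and $2^qM=o(n^2)$. Then the assumptions of Theorem 1 hold, and the test based on $T_{n,2}(\rho)$ is asymptotically most powerful. The parameter satisfies $(1+\rho^2)/(1-\rho^2)^q=e^b$.*

(ii) *In the setting of Theorem 2(i), there is a sequence $\rho\sim\sqrt{b/q}$ for which the test based on $T_{n,2}(\rho)$ is also asymptotically most powerful.*

Part (ii) is an asymptotic counterpart of the similar powers that FG observed for their two tests.

## 4 Comparison with the limit tests

Call a test *blind* if its power tends to $\alpha$.

**Proposition 1** (Rayleigh and maximum tests). *In the setting of Theorem 2:*

(i) *The maximum test is blind.*

(ii) *If $q\to\infty$ and $M/n\to\infty$, every test with $\|\tilde\psi\|_4=O(\|\tilde\psi\|_2)$ is blind. This includes the Rayleigh and Bingham tests.*

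(iii) *If $M/n\to\lambda\in(0,\infty)$, the Rayleigh test has efficiency $\{\log(1+x)/x\}^{1/2}$, where $x=2\sigma^2\lambda^2$.*

The efficiency in (iii) tends to one as $\lambda\to0$. The other end of the family becomes relevant once the number of modes exceeds $n^{3/2}$.

**Theorem 4** (Detection boundary for very many modes). *Let $f$ be the vMF profile. Suppose that $q/\log n\to\infty$, $\log M/\log n\to\gamma\in(3/2,2)$, and $\tau^4/(q^3\log n)\to\xi\in(0,\infty)$. Set $\xi^*:=(2-\sqrt{4-2\gamma})^2$. If $\xi<\xi^*$, every level-$\alpha$ test is blind. If $\xi>\xi^*$, the power of the maximum test tends to one.*

For such $q$ and $M$, assumption (A) means $\xi=2(\gamma-1)$ by (1) and Lemma 3, and this value is smaller than $\xi^*$. Thus the exponent $3/2$ in Theorem 2 cannot be increased. The curve $\xi^*$ is a reparametrization of the sparse mixture boundary of Ingster (1997) and Donoho and Jin (2004). The change at $3/2$ matches the breakdown of the central limit theorem for sums of exponentials (Ben Arous et al., 2005).

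| Number of modes | Parameter | Result |
|---|---|---|
| $M/n\to\lambda$ | $\kappa^*\sim\sqrt{q\log(1+2\sigma^2\lambda^2)}$ | Most powerful; Rayleigh test nearly so for small $\lambda$ |
| $n\ll M\le n^{3/2-\varepsilon}$ | $\kappa^*\sim\sqrt{2q\log(M/n)}$ | Most powerful; both limit tests blind |
| $M=n^{\gamma+o(1)}$, $3/2<\gamma<2$ | $\kappa=\infty$ | Attains the detection boundary |

Table 1: The smooth maximum test against vMF mixtures when $q/\log n\to\infty$. The first two rows assume (A).

We make no claim for $M=o(n)$, for $\gamma=3/2$ in growing dimension, or for data-driven choices of the tuning parameter.

## A Proofs

The proofs use five lemmas, which are stated and proved at the end. Write $h_{ij}:=h(\mathbf X_i'\mathbf X_j)$. For $k\le N\le n$, define
$$m_k:=M\frac{(n/M)^k}{k!},\qquad G_k:=\binom Nk^{-1}\!\!\sum_{\substack{B\subset\{1,\ldots,N\}\\|B|=k}}\!\!(\ell_B-1),\qquad \tilde G_k:=\binom k2\binom N2^{-1}\sum_{i<j\le N}h_{ij}.$$
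Note that $G_k=\tilde G_k$ for $k\le2$.

**Proof of Theorem 1.** Label each observation with the index of its mode. Let $B_m$ be the set of observations with label $m$, and put $k_m:=|B_m|$ and $g_m:=\ell_{B_m}-1$. Then $g_m=0$ if $k_m\le1$. With $\mathbb E_{\rm lab}$ denoting the average over the labels only, set
$$L(s):=\mathbb E_{\rm lab}\prod_{m=1}^M(1+sg_m),\qquad 0\le s\le1,$$
so that $L(0)=1$ and $L(1)=L_n$. By symmetry,
$$L^{(r)}(s)=\frac{M!}{(M-r)!}\,\mathbb E_{\rm lab}[g_1\cdots g_r\,\Pi],\qquad \Pi:=\prod_{m>r}(1+sg_m).$$

*Step 1: bounds on the derivatives.* The number $N_1$ of labels used exactly once has mean $n(1-1/M)^{n-1}\ge2\delta n$ for some $\delta>0$. Fix $r\ge1$, take $N:=\lfloor\delta n/r\rfloor$, and let
$$\mathcal E:=\{N_1\ge\delta n,\ \max_{a\le r}k_a\le N\}.$$
McDiarmid's inequality and a binomial tail bound give $\mathbb P[\mathcal E^c]\le e^{-cn}$.

Condition on all the sizes $k_m$ and on the sets $B_m$ with $m>r$ and $k_m\ge2$. Let $R$ be the complement of these sets, so that $|R|\ge N_1$. Then $\Pi$ is a nonnegative function of the observations outside $R$, with mean one. Moreover, $(B_1,\ldots,B_r)$ is uniform among the disjoint subsets of $R$ with the given sizes.

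On $\mathcal E$, this tuple can be generated by drawing disjoint sets $R_1,\ldots,R_r\subset R$ of size $N$ uniformly, and then drawing each $B_a$ uniformly within $R_a$. Given the $R_a$, the average of $g_1\cdots g_r$ is a product of independent copies of $G_{k_1},\ldots,G_{k_r}$. The probability of given values of $k_1,\ldots,k_r$ is at most $\prod_a(m_{k_a}/M)$. Since also $\|g_m\|_1\le2$ and $M\le n^2$,
$$\sup_{0\le s\le1}\|L^{(r)}(s)\|_1\le\Big(\sum_{k\le N}m_k\|G_k\|_1\Big)^r+o(1). \tag{3}$$
So far we have used only $\liminf M/n>0$ and $M\le n^2$. Pairwise independence and (A) give
$$\sum_km_k\|\tilde G_k\|_2\le\frac{n^2}{2M}\,e^{n/M}\binom N2^{-1/2}\|h\|_2\le Cr$$
for large $n$, with $C$ independent of $r$. By Lemma 2, the upper limit of the left side of (3) is therefore at most $(Cr)^r$.

*Step 2: the derivatives at zero.* Let $\tilde g_m:=\sum_{\{i,j\}\subset B_m}h_{ij}$. Its average over the $k$-subsets of an $N$-set is a copy of $\tilde G_k$. Repeat Step 1 with $s=0$, replacing the $g_a$ by the $\tilde g_a$ one at a time. Lemma 2 shows that the total error is $o(1)$ in $L^1$. Also, $M^r\,\mathbb E_{\rm lab}[\tilde g_1\cdots\tilde g_r]$ equals
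$$W_r:=M^{-r}\sum h_{i_1j_1}\cdots h_{i_rj_r},$$
where the sum runs over ordered $r$-tuples of disjoint pairs. We show next that $W_r$ is bounded in $L^2$, so that $\|L^{(r)}(0)-W_r\|_1\to0$.

*Step 3: the limit of $W_r$.* Define polynomials $H_r$ by $\sum_rH_r(v)s^r/r!=e^{sv-s^2\sigma^2/2}$. Give the observations independent uniform colors in $\{1,\ldots,r\}$. Let $Y_a$ be $r^2/M$ times the sum of the $h_{ij}$ over the pairs whose two members have color $a$.

The average of $Y_1\cdots Y_r$ over the coloring is $W_r$. Given the coloring, the $Y_a$ are independent, so $\mathbb E(Y_1\cdots Y_r)^2\le C_r$. Hence $W_r$ is bounded in $L^2$. For $J$ independent colorings, it lies within $L^2$ distance $(C_r/J)^{1/2}$ of $J^{-1}\sum_{j\le J}Y^{(j)}_1\cdots Y_r^{(j)}$.

Apply Lemma 1 conditionally on the colorings. The covariance of $Y_a^{(j)}$ with $V_n$ tends to $\sigma^2$, and so does its covariance with $Y_{a'}^{(j')}$ for $j'\ne j$. Its covariance with $Y^{(j)}_{a'}$ is zero for $a'\neq a$. Therefore
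$$\big(V_n,(Y_a^{(j)})_{a,j}\big)\rightsquigarrow\big(V,(V+\epsilon_a^{(j)})_{a,j}\big).$$
Here $V\sim\mathcal N(0,\sigma^2)$, and the $\epsilon^{(j)}$ are iid centered Gaussian vectors, independent of $V$, with off-diagonal covariances $-\sigma^2$. Isserlis' formula gives $\mathbb E\prod_a(v+\epsilon_a^{(1)})=H_r(v)$. Letting $n\to\infty$ and then $J\to\infty$ yields $W_r-H_r(V_n)\to0$ in probability.

*Step 4: analytic continuation.* Let $\phi_n$ be any statistics with $|\phi_n|\le1$, and put $F_n(s):=\mathbb E[\phi_nL(s)]$. By Step 1 and the Arzelà–Ascoli theorem, every subsequence has a further one along which $(V_n,\phi_n)\rightsquigarrow(V,\phi)$ and $F_n\to F$ uniformly on $[0,1]$, together with all derivatives.

Since $|F^{(r)}|\le(Cr)^r\le(eC)^rr!$, the function $F$ is real analytic on $[0,1]$. Steps 2 and 3 give $F^{(r)}(0)=\mathbb E[\phi H_r(V)]$. These are the derivatives at zero of the entire function $s\mapsto\mathbb E[\phi\, e^{sV-s^2\sigma^2/2}]$. Hence
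$$\mathbb E[\phi_nL_n]\to\mathbb E[\phi\, e^{V-\sigma^2/2}]. \tag{4}$$
Take $\phi_n=\mathrm{sign}(L_n-\Psi(V_n))$, where $\Psi(v):=\min(e^{v-\sigma^2/2},K)$. Then (4) gives
$$\limsup\|L_n-\Psi(V_n)\|_1\le\mathbb E\big(e^{V-\sigma^2/2}-K\big)_+ .$$
Letting $K\to\infty$ shows that $L_n-e^{V_n-\sigma^2/2}\to0$ in probability. Since $V_n$ is tight, the theorem follows. ∎

**Proof of Corollary 1.** Part (i) follows from Theorem 1 and the Neyman–Pearson lemma.

In (ii), Lemma 1 shows that the standardized $T_n(\psi)$ and $V_n$ are asymptotically jointly normal with covariance $e\sigma$. Le Cam's third lemma gives the power.

For the conditional statement, apply Theorem 1 to $2n$ observations from the same mixture. By the same two lemmas, the standardized statistics of the two halves converge under $\mathcal H_1$ to independent $\mathcal N(e\sigma,1)$ variables. The halves are iid given the modes. Hence the second moment of the conditional power tends to the square of its limiting mean.

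In (iii), the normalized $\tilde\psi$ is within $o(1)$ of the normalized $h$ in $L^2$, so it is regular and (ii) applies. ∎

**Proof of Theorem 2.** It suffices to argue along subsequences on which $\tau/d\to a\in[0,\infty]$ and $q$ is either constant or divergent. We have $b\le\log\ell(1)\le2\tau$, so (A) forces $a=\infty$ when $q$ is constant. Thus Lemma 3 applies, and we use its notation.

That lemma identifies cases (i) and (ii) with $a=0$ and $a=\infty$, and gives the stated equivalents. In both cases $\|\bar\ell-\ell\|_2=o(\|h\|_2)$, since $\|h\|_2\asymp\|\ell\|_2$. Hence $e_n(\psi_1)=e_n(\bar\ell)\to1$. For $0<a<\infty$, the limit of $e_n(\bar\ell)$ exceeds $0.9997$. It remains to check (M) and regularity.

If $q$ is constant, then $\kappa\to\infty$ and $Z(s)\sim c_qe^ss^{-q/2}$. As $\mathbb E\bar\ell\ge1$,
$$\|\ell\|_\infty\le\bar\ell(1)\,\mathbb E\bar\ell=\frac{e^\kappa Z(\kappa)}{Z(2\kappa)}\,\mathbb E\bar\ell^2\le Ce^b,$$
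and Lemma 5 applies.

If $q\to\infty$, then (R2) is automatic and Lemma 4 gives (M). We may take $\varepsilon<1/2$, and (1) gives $b\le(1-2\varepsilon)\log n+O(1)$. By (9) with $j=2+\varepsilon$,
$$\frac{\mathbb E\bar\ell^{\,2+\varepsilon}}{n^\varepsilon\|\bar\ell\|_2^{2+\varepsilon}}\le Cn^{-\varepsilon}e^{\varepsilon(1+\varepsilon/2)b}\to0 .$$
This Lyapunov condition gives (R1) for $h$, because $\ell\le\bar\ell$ and $\|h\|_2\asymp\|\bar\ell\|_2$. When $0<a<\infty$, it also gives (R1) for $\bar\ell-\mathbb E\bar\ell$, because $\mathbb E\bar\ell=o(\|\bar\ell\|_2)$. Corollary 1 concludes the proof. ∎

**Proof of Theorem 3.** *Proof of (i).* The kernel $\psi_2(\cdot\,;\rho)$ has eigenvalue $\rho^k$ on the spherical harmonics of degree $k$ (FG, Proposition 3). Hence $\ell=\psi_2(\cdot\,;\rho)$ and $e_n(\psi_2)=1$. Moreover,
$$e^b=\psi_2(1;\rho^2)=\frac{1+\rho^2}{(1-\rho^2)^q},\qquad\|\ell\|_\infty=\frac{1+\rho}{(1-\rho)^q}\le2^{q+1}e^b .$$
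Apply Lemma 5 and Corollary 1.

*Proof of (ii).* Use the notation of Lemma 3, with $a=0$. Choose $\rho\sim\kappa/d\to0$ so that $\log\psi_2$ has slope $\kappa$ at $t^*$, that is, $d\rho/(1+\rho^2-2\rho t^*)=\kappa$. The second derivative of $\log\psi_2$ lies between $0$ and $2d\rho^2/(1-\rho)^4$. For large $n$, a multiple of $\psi_2$ thus equals $\bar\ell e^{D_1}$, with $0\le D_1(t)\le2d\rho^2(t-t^*)^2$.

Since $(\log Z)''\le1/d$ on $\mathbb R$, the variable $\sqrt d(U-t^*)$ is sub-Gaussian with unit variance proxy under $\mathbb E_{2\kappa}$. Therefore
$$\frac{\|\bar\ell e^{D_1}-\bar\ell\|_2^2}{\|\bar\ell\|_2^2}\le\mathbb E_{2\kappa}e^{2D_1}-1\le(1-8\rho^2)^{-1/2}-1\to0,$$
and $e_n(\psi_2)\to1$. ∎

**Proof of Proposition 1.** *Proof of (i).* Let $u_n$ be the critical value, $\pi_n:=\mathbb P[U>u_n]$, and $\lambda_n:=\binom n2\pi_n$. Let $S_n$ count the inner products above $u_n$. The Markov and Chebyshev inequalities give $\alpha\le\lambda_n\le1/(1-\alpha)$. Pass to a subsequence along which $\lambda_n\to\lambda_\infty$ and $(S_n,V_n)\rightsquigarrow(S,V)$. For bounded continuous $g$ and $j\ge0$, symmetry gives
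$$(j+1)\,\mathbb E[1\{S_n=j+1\}g(V_n)]=\lambda_n\,\mathbb E[1\{S_n=j+1\}g(V_n)\mid U>u_n].$$

With or without this conditioning, the pairs joining $\{1,2\}$ to the other observations are negligible. They contribute $O(n\pi_n)=o(1)$ to the mean of $S_n$, and $O(n^{-1/2})$ to $V_n$ in $L^2$. Also, $M^{-2}\,\mathbb E[h^2\mid U>u_n]\to0$ by (R1), since $\pi_n\asymp n^{-2}$. The conditional law of $(S_n,V_n)$ therefore converges to that of $(S+1,V)$, and
$$(j+1)\,\mathbb E[1\{S=j+1\}g(V)]=\lambda_\infty\,\mathbb E[1\{S=j\}g(V)].$$
Iterating this identity shows that $S$ is independent of $V$. By (4), the power tends to $\alpha$.

*Proof of (ii).* Such kernels are regular. By Hölder's inequality,
$$|\mathbb E\tilde\psi\ell|\le\|\tilde\psi\|_4\|\ell\|_{4/3}\le\|\tilde\psi\|_4\,\|\ell\|_1^{1/2}\|\ell\|_2^{1/2}.$$
Thus $e_n(\psi)=O(e^{-b/4})\to0$. The kernels $t$ and $t^2$ qualify because the moments of $\sqrt dU$ converge to Gaussian ones.

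*Proof of (iii).* Here $q\to\infty$ and $e^b\to1+x$. We have $\mathbb E[U\ell]=A(\tau)^2$ and $\mathbb EU^2=1/d$. By Lemma 3, $dA(\tau)^4\sim\tau^4/d^3\sim b$. Hence $e_n^2\sim b/(e^b-1)$. ∎

**Proof of Theorem 4.** Lemma 3 applies with $a=0$. It gives $\kappa\sim\sqrt{\xi d\log n}$ and $\Lambda(1)=o(\log n)$. Hence $\|\ell\|_p\le n^{(p-1)\xi/2+o(1)}$ for fixed $p\in[1,2]$.

Let $\xi<\xi^*$. We use (3) with $r=1$. The terms with $k\ge3$ add up to $O(n^3/M^2)=o(1)$. A sum of $m$ pairwise independent copies of $h$ has $L^1$ norm at most $3m^{1/p}\|h\|_p$, as follows by truncating at $m^{1/p}\|h\|_p$. Therefore
$$\|L_n-1\|_1\le n^{-\gamma+2/p+(p-1)\xi/2+o(1)}+o(1).$$
If $\xi\le1$, take $p=2$, and the exponent is $1-\gamma+\xi/2<0$. Otherwise take $p=2/\sqrt\xi$, and it is $2-\gamma-(2-\sqrt\xi)^2/2<0$. So the total variation distance between the hypotheses vanishes.

Let $\xi>\xi^*$. Choose $v>2$ with $(v-\sqrt\xi)^2/2<2-\gamma$. Since $\mathbb P[U>u]\le e^{-du^2/2}$, the critical value of the maximum test is eventually below $v\sqrt{\log n/d}$.

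Under $\mathcal H_1$, Chebyshev's inequality shows that $n^{2-\gamma+o(1)}$ labels are used exactly twice, with probability tending to one. Given the labels, the corresponding inner products are iid with density $\ell$ relative to the null law. At $t=x\sqrt{\log n/d}$, locally uniformly in $x$, Lemma 3 gives
$$\log\ell(t)=\kappa t-\log Z(\kappa)+\Lambda(1)-D(t)=\big(x\sqrt\xi-\xi/2+o(1)\big)\log n .$$
The null density of $x$ is $n^{-x^2/2+o(1)}$. Each of these inner products thus exceeds $v\sqrt{\log n/d}$ with probability at least $n^{-(v-\sqrt\xi)^2/2-o(1)}$. With probability tending to one, at least one of them does. ∎

We now turn to the lemmas. The first is a central limit theorem for weighted Sobolev statistics.

**Lemma 1** (Joint normality). *Let $\psi^{(1)},\ldots,\psi^{(J)}$ be regular kernels of unit norm, with $J$ fixed, and let $a_{ij}^{(l)}$ be uniformly bounded constants. Set*
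$$W:=\sum_{i<j}W_{ij},\qquad W_{ij}:=\binom n2^{-1/2}\sum_la_{ij}^{(l)}\psi^{(l)}(\mathbf X_i'\mathbf X_j).$$
*If $\mathbb EW^2\to v$, then $W\rightsquigarrow\mathcal N(0,v)$ under $\mathcal H_0$.*

**Proof.** Assume $v>0$, the other case being trivial. By (R1), we may truncate the kernels at $\eta_nn$ for some $\eta_n\to0$, and recenter them. This changes $W$ by $o(1)$ in $L^2$ and preserves (R2).

We use Proposition 3.2 of de Jong (1987). It states that a sum with $\mathbb E[W_{ij}\mid\mathbf X_i]=\mathbb E[W_{ij}\mid\mathbf X_j]=0$ and limiting variance $v>0$ converges to $\mathcal N(0,v)$ if the sums over distinct indices
$$\sum\mathbb EW_{ij}^4,\qquad\sum\mathbb EW_{ij}^2W_{ik}^2,\qquad\sum|\mathbb EW_{ij}W_{jk}W_{kl}W_{li}|$$
tend to zero. The first is $O(\eta_n^2)$. The second is $O(1/n)$ by independence. Each term of the third is $O(n^{-4})$ times the trace of a product of four integral operators. That trace is bounded by the product of two operator norms and two Hilbert–Schmidt norms, so it is $o(1)$. ∎

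The next lemma shows that one group of observations acts only through its pairs.

**Lemma 2** (Reduction to pairs). *Assume (A) and (M), and let $N=\lfloor\delta n\rfloor$ for a fixed $\delta\in(0,1]$. Then $\sum_{k=3}^Nm_k\|G_k-\tilde G_k\|_1\to0$.*

**Proof.** Fix a small $\eta>0$. We have $\|G_k\|_1\le2$, $\|\tilde G_k\|_1\le k^2$, and $m_k\le nC^k/k!$. So the terms with $m_k<n^{-\eta}$ add up to $o(1)$. The remaining terms have $k=o(\log n)$, and it suffices to bound each of them by $n^{-c}$.

Put $y_k:=(k-1)b/(2\log n)$. By (1), $m_k\le n^{1-y_k+o(1)}$, and therefore $y_k\le1+\eta+o(1)$. By (M), uniformly in $2\le j\le k$,
$$(k^2/N)^j\,\mathbb E\ell^j\le n^{-j(1-y_j+o(1))}. \tag{5}$$

Let $h_I:=\int\prod_{i\in I}(f(\mathbf X_i'\boldsymbol\mu)-1)\,\mathrm d\nu_q(\boldsymbol\mu)$. These variables are orthogonal, vanish when $|I|=1$, and satisfy $\ell_B=\sum_{I\subset B}h_I$. Fubini's theorem gives
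$$\mathbb Eh_I^2=\mathbb Eh^{|I|},\qquad \mathbb E\ell_B\ell_{B'}=\mathbb E\ell^{|B\cap B'|}.$$
In particular, $0\le\mathbb Eh^j\le\mathbb E\ell^j$.

*Case $y_k\le1-\eta$.* By orthogonality and (5),
$$\|G_k-\tilde G_k\|_2^2=\sum_{j=3}^k\binom kj^2\binom Nj^{-1}\mathbb Eh^j\le n^{-3(1-y_k)+o(1)}.$$
Hence $m_k\|G_k-\tilde G_k\|_1\le n^{-\eta/2+o(1)}$.

*Case $y_k>1-\eta$.* Now $m_k\le n^{\eta+o(1)}$. Since $k\ge3$, we have $b\le(1+\eta+o(1))\log n$, and so $\|\tilde G_k\|_2\le n^{-(1-\eta)/2+o(1)}$.

Fix $\theta<\theta_1<\theta_2<1$ and set $\ell_B^*:=\ell_B1\{\ell_B\le n^{\theta_1k}\}$. Markov's inequality and (M) give
$$\mathbb E(\ell_B-\ell_B^*)\le n^{-(p-1)k(\theta_1-\theta y_k+o(1))}.$$
By rotation invariance, $\ell_B^*$ and $\ell_{B'}^*$ are uncorrelated if $|B\cap B'|\le1$. Two random $k$-subsets share $j$ elements with probability at most $(k^2/N)^j$. The variance of the average of the $\ell_B^*$ is therefore at most
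$$\sum_{j=2}^k(k^2/N)^j\min\big(n^{\theta_1k},\mathbb E\ell^j\big).$$
For $j\ge\theta_2k$, the summand is at most $n^{-j(1-\theta_1/\theta_2+o(1))}$. For $j<\theta_2k$, we have $y_j\le\theta_2y_k$, and (5) bounds it by $n^{-j(1-\theta_2y_k+o(1))}$.

Thus $\|G_k\|_1\le n^{-c_0}$ for all small $\eta$, with $c_0>0$ independent of $\eta$. Taking $\eta<\min(c_0,1/4)$ completes the proof. ∎

The next two lemmas use the following facts. The function $A$ is increasing and concave on $[0,\infty)$, with $A(0)=0$, $A'(0)=1/d$, and $A'=1-A^2-qA/s$ (Watson, 1983, Appendix A). Also, $Z(s)=\prod_m(1+s^2/j_m^2)$, where the $j_m$ are the positive zeros of the Bessel function $J_{(q-1)/2}$. Define
$$\zeta(x):=\tfrac12\min_{w>0}\{x^2/w+\omega(w)\},\qquad\omega(w):=w-1-\log w .$$
Then $\zeta'/(1-\zeta'^2)=x$, and $\zeta''=(1-\zeta'^2)^2/(1+\zeta'^2)$ is strictly decreasing on $(0,\infty)$. Inserting $0\le A'\le A/s$ in the differential equation gives the bounds of Amos (1974):
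$$\zeta'(s/d)\le A(s)\le\zeta'(s/q),\qquad d\,\zeta(s/d)\le\log Z(s)\le q\,\zeta(s/q). \tag{6}$$
Together with concavity, they imply
$$\frac sd-\frac{s^3}{d^3}\le A(s)\le\frac sd,\qquad A'(s)\le\frac{1-A(s/2)}{s/2}\le\frac{2d}{s^2}. \tag{7}$$
Thus $\log Z(s)\sim s^2/(2d)$ if $s/d\to0$. If $s/d\to\infty$, then
$$\log Z(s)=s-\big(\tfrac12+o(1)\big)\,q\log(s/d). \tag{8}$$
This follows from (6) when $q\to\infty$, and from $Z(s)\sim c_qe^ss^{-q/2}$ when $q$ is constant.

For the vMF profile, the product formula shows that $(\log\ell)'$ is positive, decreasing, and convex. Equation (2) reads $\kappa=(\log\ell)'(A(2\kappa))$, so it has a unique root. Write $\kappa:=\kappa^*$ and
$$t^*:=A(2\kappa),\qquad\bar\ell(t):=\ell(t^*)e^{\kappa(t-t^*)},\qquad D:=\log(\bar\ell/\ell)\ge0,\qquad\Lambda(j):=\log\mathbb E\bar\ell^{\,j}.$$
Then $\Lambda(1)\ge0$ and $\bar\ell(t)=e^{\Lambda(1)+\kappa t}/Z(\kappa)$. Let $\mathbb E_\lambda$ denote expectation under the law of $U$ tilted by $e^{\lambda U}$, which has mean $A(\lambda)$ and variance $A'(\lambda)$.

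**Lemma 3** (Tangent approximation). *Let $\tau/d\to a\in[0,\infty]$. Suppose that $q\to\infty$, or that $q$ is constant and $a=\infty$. Then $\Lambda(2)=b+O(1)$, and:*

(i) *If $a=0$, then $\kappa\sim\tau^2/d$, $b\sim\tau^4/d^3=o(d)$, $t^*\to0$, $\Lambda(1)=o(b)$, and $D(t)\le Cb\,(t-t^*)^2$.*

(ii) *If $a=\infty$, then $\kappa\sim\tau/2$ and $b/d\to\infty$.*

(iii) *If $a\in\{0,\infty\}$, then $\|\bar\ell-\ell\|_2=o(\|\ell\|_2)$.*

(iv) *If $0<a<\infty$, let $t\in(0,1)$ solve $2a^2=t/\{(1-t)^2(1+t)\}$. Then $\kappa/d\to\kappa_0:=t/\{2(1-t^2)\}$, $b\asymp d$, $\mathbb E\bar\ell=o(\|\bar\ell\|_2)$, and*
$$e_n(\bar\ell)\to\frac{(1+\vartheta)^{1/4}}{(1+\vartheta/2)^{1/2}}>0.9997,\qquad\vartheta:=\frac{t^2(1-t)}{(1+t)(1+t^2)} .$$

**Proof.** Put $s^*:=\tau\sqrt{2+2t^*}\in[\tau,2\tau]$, so that $\kappa=\tau^2A(s^*)/s^*$. By (6) and (7), $\kappa\sim\tau^2/d$ if $a=0$, and $\kappa\asymp d$ if $0<a<\infty$. If $a=\infty$, then $\kappa/d\to\infty$, so $t^*\to1$ and $\kappa\sim\tau/2$.

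Since $|(\log\ell)''|$ is decreasing, so is $D(t)/(t-t^*)^2$, by Taylor's formula. Moreover, (7) and $\log Z(s)\le s$ give
$$D(-1)=\log Z(s^*)-\tfrac12s^*A(s^*)\le\min\{s^*,(s^*)^4/(2d^3)\}.$$
Hence $D(t)\le8\min(\tau,\tau^4/d^3)(t-t^*)^2$, and
$$\mathbb E_{2\kappa}D\le8\min(\tau,\tau^4/d^3)\,\min(1/d,\,d/\kappa^2).$$
This is always $O(1)$, and it is $o(1)$ if $a\in\{0,\infty\}$. The first claim and (iii) now follow from
$$0\le\Lambda(2)-b=-\log\mathbb E_{2\kappa}e^{-2D}\le2\,\mathbb E_{2\kappa}D,\qquad\frac{\|\bar\ell-\ell\|_2^2}{\|\bar\ell\|_2^2}=\mathbb E_{2\kappa}(1-e^{-D})^2\le\mathbb E_{2\kappa}D .$$

Next, $\Lambda(2)=2\Lambda(1)+b_0$, where $b_0:=\log Z(2\kappa)-2\log Z(\kappa)$. If $a=\infty$, then (8) gives $b_0/d\to\infty$, which proves (ii). If $a=0$, then $b_0\sim\kappa^2/d$ and $t^*\to0$. By Jensen's inequality,
$$\Lambda(1)=-\log\mathbb E_\kappa e^{-D}\le8\,\frac{\tau^4}{d^3}\Big(\frac1d+(t^*)^2\Big)=o(b_0).$$
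Since also $\Lambda(2)-b\le16\tau^4/d^4=o(b_0)$, part (i) follows.

For (iv), pass to a subsequence along which $\kappa/d\to\kappa_0>0$ and $t^*\to t=\zeta'(2\kappa_0)$. By (6), $A(dx)\to\zeta'(x)$. Concavity then gives $dA'(dx)\to\zeta''(x)$ locally uniformly. Convergence of moment generating functions shows that, under $\mathbb E_{2\kappa}$,
$$\sqrt d\,(U-t^*)\rightsquigarrow\mathcal N\big(0,(1-t^2)^2/(1+t^2)\big).$$
For $v\in(-1,1)$, let $u\in(0,1)$ solve $u/(1-u)^2=2a^2(1+v)$. Then (6) gives $(\log\ell)'(v)/d\to a^2(1-u)$. By convexity,
$$(\log\ell)''(v)/d\to-2a^4(1-u)^3/(1+u)$$
locally uniformly. At $v=t$ we have $a^2(1-u)=\kappa_0=t/\{2(1-t^2)\}$, which forces $u=t$. This identifies $t$ as in the statement, and the last limit becomes $-t^2/\{2(1-t)(1+t)^3\}$. Hence $D\rightsquigarrow(\vartheta/4)\chi_1^2$ under $\mathbb E_{2\kappa}$, and
$$\frac{\mathbb E\ell\bar\ell}{\|\ell\|_2\|\bar\ell\|_2}=\frac{\mathbb E_{2\kappa}e^{-D}}{(\mathbb E_{2\kappa}e^{-2D})^{1/2}}\to\frac{(1+\vartheta)^{1/4}}{(1+\vartheta/2)^{1/2}} .$$

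We have $b_0/d\to\zeta(2\kappa_0)-2\zeta(\kappa_0)>0$ and $b\le2\tau$, so $b\asymp d$. Centering is negligible, since $\mathbb E\ell/\|\ell\|_2=e^{-b/2}$ and $\mathbb E\bar\ell/\|\bar\ell\|_2=e^{-b_0/2}$. Finally, $\vartheta\le0.07$ because $107t^3-93t^2+7t+7>0$ on $[0,1]$. The fourth power of the limit is $1-\vartheta^2/(2+\vartheta)^2>0.99885>0.9997^4$. ∎

**Lemma 4** (Moments of vMF groups). *If $q\to\infty$ and $\tau/d\to a\in[0,\infty]$, then (M) holds, and*
$$\Lambda(j)\le\tfrac12j(j-1)\Lambda(2)\quad\text{for all real }j\ge2. \tag{9}$$

**Proof.** The function $Q(j):=\Lambda(j)/j=\int_0^1\Lambda'(uj)\,\mathrm du$ is concave because $A$ is, and $Q(1)\ge0$. Hence
$$Q(j)\le Q(2)+(j-2)\{Q(2)-Q(1)\}\le(j-1)Q(2).$$
This is (9). With $\ell\le\bar\ell$ and $\Lambda(2)=b+O(1)$, it gives the first bound in (M). We now prove the second.

*Case $a>0$.* The ratio $\{Q(3)-Q(2)\}/\{Q(2)-Q(1)\}$ is eventually below some $\theta_0<1$. For $a=\infty$, it tends to $1/3$ by (8). For $a<\infty$, this follows from (6), since $j\mapsto\zeta(j\kappa_0)/j$ is increasing and strictly concave. For $k\ge3$, concavity then gives
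$$Q(k)\le\{1+(k-2)\theta_0\}Q(2)\le\tfrac12(1+\theta_0)(k-1)Q(2).$$
Since $\mathbb E\ell_{\{1,\ldots,k\}}^2=\mathbb E\ell^k$, the second bound holds with $p=2$ and $\theta=(1+\theta_0)/2$.

*Case $a=0$.* Take $p=11/10$, and put $P:=p-1$, $K:=k-1$, and $B:=\{1,\ldots,k\}$. Define $v\in(0,1)$ by $\tau^2/q^2=v/(1-v)^2$. Then $v\to0$ and $qv^2\sim b$.

If $Kv>4$, Jensen's inequality and $(\log Z)''\le1/d$ give, for large $n$,
$$\log\mathbb E\ell_B^p\le k\log\mathbb Ef^p\le\frac{kpP\tau^2}{2d}\le0.3\,P\binom k2qv^2 .$$

If $Kv\le4$, write $\ell_B=Z(\tau\|\mathbf S\|)/Z(\tau)^k$, where $\mathbf S:=\sum_{i\le k}\mathbf X_i$. By (6), $\log Z(s)\le s^2/(2qw)+q\omega(w)/2$ for every $w>0$. For a standard Gaussian vector $\mathbf g\in\mathbb R^d$ and $\lambda>0$, we also have $\mathbb Ee^{\lambda\|\mathbf S\|^2/2}=\mathbb EZ(\sqrt\lambda\|\mathbf g\|)^k$. Apply the inequality with $w$, then this identity, and then the inequality with $w'$. The result is
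$$\mathbb EZ(\tau\|\mathbf S\|)^p\le e^{q\{p\omega(w)+k\omega(w')\}/2}\Big(1-\frac{kp\tau^2}{q^2ww'}\Big)^{-d/2}.$$
Choose $w=(1+Kv)/(1-v)$ and $w'=(1+Pv)/(1-v)$. The last bracket becomes
$$\frac{(1-v)(1-KPv)}{(1+Kv)(1+Pv)},$$
which is bounded away from zero. By (6),
$$\log Z(\tau)\ge q\,\zeta(\tau/q)-O(1),\qquad 2\zeta(\tau/q)=\frac{2v}{1-v}+\log(1-v).$$
Collecting terms gives $\log\mathbb E\ell_B^p\le q\,\Xi/2+O(k)$, where
$$\Xi:=-P\log(1+Kv)-K\log(1+Pv)-\log(1-KPv)-KP\log(1-v).$$
Use $-\log(1+x)\le-x+x^2/2$ for $x\ge0$, and $-\log(1-x)\le x+x^2/\{2(1-x)\}$ for $0\le x<1$. The linear terms cancel. Since $KPv\le0.4$, for large $n$,
$$\Xi\le\frac{KPv^2}2\Big(K+P+\frac{KP}{1-KPv}+\frac1{1-v}\Big)\le0.6\,KkPv^2 .$$
Thus $\log\mathbb E\ell_B^p\le0.6\,P\binom k2qv^2+O(k)$, and the second bound in (M) holds with $\theta=0.7$. ∎

The last lemma covers low dimensions.

**Lemma 5** (Bounded kernels). *Assume (A), $q=o(\log n)$, $2^qM=o(n^2)$, and $\|\ell\|_\infty\le C2^qe^b$. Then $h$ is regular and (M) holds.*

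**Proof.** We have $e^b\asymp\|h\|_2^2\asymp M^2/n^2$. Hence $\|h\|_\infty/\|h\|_2\le C2^qM/n=o(n)$, which gives (R1). The operator with kernel $h$ has norm at most one, because $\ell$ is a Markov kernel. After rescaling, its norm is at most $\min(d^{-1/2},1/\|h\|_2)\to0$, which gives (R2). Finally,
$$\log\mathbb E\ell^k\le b+(k-2)\log\|\ell\|_\infty\le(k-1)b+Ckd,$$
and $k-1\le\frac23\binom k2$ for $k\ge3$. So (M) holds with $p=2$ and $\theta=2/3$. ∎
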